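# Target-point path following beyond the curvature bound: tight error bounds under limited preview

Claude

*Autonomous unpublished manuscript*

## Abstract

A car-type vehicle moves forward and must keep a target point, fixed at a distance $d$ ahead of it, on a reference path. The controller of Laghrouche, Harmouche and Chitour applies when $d\kappa_{max}<1$ and uses no information about the path ahead. We determine what can be guaranteed when this hypothesis fails. The vehicle starts with zero error and has minimum turning radius $r\in[0,d]$. The paths have bounded curvature and curvature rate, and the curvature bound exceeds $(d^2+r^2)^{-1/2}$ by a fixed margin. Suppose that the path could be followed within a small error $\varepsilon$ if it were known in advance, but that the controller sees only an arclength $H$ ahead. We prove that the best error it can guarantee is, up to constant factors,
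$$\varepsilon+\frac{\varepsilon\,d^2}{(r+\sqrt{d\varepsilon})(d+H)} .$$
In particular, without a steering limit, every fixed preview leaves an error of order $\sqrt\varepsilon$. If the vehicle may turn on the spot, has no preview, and must converge to every path with $d\sup|\kappa_r|<1$, the optimal guarantee is $\sqrt{2d\varepsilon}+O(\varepsilon)$.

## 1. Introduction

Many path following controllers for car-type vehicles regulate a point located in front of the rear axle; see the survey [6]. Consolini, Piazzi and Tosques [3] used dynamic inversion to keep such a point exactly on a path. Laghrouche et al. combined a virtual vehicle [4] with saturated feedback to stabilize the tracking error globally, first for a unicycle [2] and then for a car [1]. Both papers assume that the curvature bound of the path and the distance to the target point satisfy

**(H1)** $\quad d\kappa_{max}<1$.

For a vehicle with minimum turning radius $r$, the corresponding critical curvature is $(d^2+r^2)^{-1/2}$; see for instance [5], [13]. Below this value, a vehicle that starts correctly can follow the path exactly without looking ahead.

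Hypothesis (H1) is called almost optimal in [1], because a circle of radius less than $d$ cannot be followed. However, many paths that violate (H1) can be followed exactly or nearly so, for example paths with short sharp bends. The natural improvement of [1] would drop (H1) and follow each path about as well as that path can be followed.

We show that this improvement is impossible, and we find the order of the loss. For the vehicle of [1] and any fixed $\kappa_{max}>1/d$, there are two paths that can each be followed within $\varepsilon$, but on one of which a given controller with fixed preview makes an error of order $\sqrt\varepsilon$. The lower bound allows memory, unbounded inputs and knowledge of $\varepsilon$. It also holds for the asymptotic error on a suitable path. We construct a controller that matches it for every preview length and every $r\in[0,d]$. An error $O(\varepsilon)$ can be guaranteed exactly when $d+H$ is at least of order $d^2/(r+\sqrt{d\varepsilon})$.

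The obstruction comes from the equation whose possible blow-up is the main difficulty in [1]. On the critical circle, an offset $\varepsilon$ of the target point slowly changes the heading by an angle of order $\varepsilon/(r+\sqrt{d\varepsilon})$. One continuation of the circle requires this change and another forbids it.

Three earlier lines of work are related to our arguments.

- The equation of exact following is the bicycle equation, for which the circle of radius $d$ is the parabolic case [7], [8].
- Comparison with a clairvoyant optimum is standard in online control. For unconstrained controllable linear systems with well-conditioned costs, the relative loss decays exponentially in the preview [9]. Our blending of overlapping plans borrows from averaging fixed horizon control [10].
- The controller of Section 6 is Moreau's sweeping process [11] for a disc, also called the vector play operator. Its $1/2$-Hölder continuity, and the sharpness of this exponent for circular inputs, are classical [12]. Theorem 3.2(i) adapts that estimate.

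The last of these results concerns one operator. We know of no earlier lower bound valid for all target-point controllers in this setting, and of no earlier determination of the effect of preview or turning radius.

Section 2 describes the model. Section 3 states the results and reduces the problem to a scalar one. The controller is designed in Section 4, the lower bound is proved in Section 5, and the sharp constant is obtained in Section 6. Section 7 concludes, and Section 8 contains the proofs of the technical lemmas.

## 2. Vehicle model and reference trajectory

Write $T(\psi)=(\cos\psi,\sin\psi)$ and $x_+=\max(x,0)$. A reference path is parameterized by its arclength $s\ge0$, and a prime denotes $d/ds$:
$$\Gamma'=T(\psi_r),\qquad \psi_r'=\kappa_r,\qquad \Gamma(0)=0,\quad \psi_r(0)=0 .$$
Given $\kappa_{max},\rho_{max}>0$, let $\mathcal P$ be the set of paths for which $|\kappa_r|\le\kappa_{max}$ and $\kappa_r$ is $\rho_{max}$-Lipschitz.

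As in [1], the position $R$, heading $\psi$ and curvature $\kappa$ of the car, and the abscissa $s$ of the virtual vehicle, obey
$$\dot R=V_xT(\psi),\qquad \dot\psi=V_x\kappa,\qquad \dot\kappa=V_x\rho_0,\qquad \dot s=u. \tag{1}$$
The speed $V_x(t)\in[V_{min},V_{max}]$, with $V_{min}>0$, is measured. The controls are $\rho_0$ and $u>0$, and $s$ must tend to infinity. The target point is $P=R+dT(\psi)$. We impose the steering limit $r|\kappa|\le1$, so that $r=0$ gives the model of [1].

We use $s$ as the independent variable. A **motion** is a locally absolutely continuous pair $(R,\psi)$ on $[0,\infty)$ such that, almost everywhere,
$$R'=vT(\psi),\qquad v\ge r|\psi'|,\qquad\text{with } P(0)=\Gamma(0),\ \psi(0)=0. \tag{2}$$
Its **error** is $\sup_s|P(s)-\Gamma(s)|$. Every trajectory of (1) with this initial position and heading gives a motion, with $v=V_x/u$. For $r=0$, definition (2) also permits turning on the spot.

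A motion is **regular** if $v$ lies between two positive constants and $\kappa=\psi'/v$ is Lipschitz with $\kappa(0)=0$. A regular motion is produced in (1) by the bounded controls $u=V_x/v$ and $\rho_0=\kappa'/v$.

Let $\mathcal P_\varepsilon$ be the set of paths in $\mathcal P$ that admit a motion with error at most $\varepsilon$. A **controller with preview $H\ge0$** assigns a motion to each $\Gamma\in\mathcal P_\varepsilon$, in such a way that the motion on $[0,s]$ depends only on $\Gamma|_{[0,s+H]}$. It may depend on $\varepsilon$ and on all the other parameters.

If $P=\Gamma$, the angle $\alpha=\psi_r-\psi$ satisfies
$$\alpha'=\kappa_r-\frac{\sin\alpha}{d},\qquad v=\cos\alpha. \tag{3}$$
This is the curvature equation of [1], written for $\alpha=\arctan(d\kappa)$. The constraint in (2) becomes $|\alpha|\le\bar a$, where
$$\bar a=\frac\pi2-\arctan\frac rd,\qquad \kappa_c:=\frac{\sin\bar a}{d}=\frac1{\sqrt{d^2+r^2}} .$$
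If $|\kappa_r|\le\kappa_c$, the interval $[-\bar a,\bar a]$ is invariant for (3), and the path is followed exactly without preview. We study the opposite case and assume throughout that

**(H2)** $\quad 0\le r\le d\quad$ and $\quad d(\kappa_{max}-\kappa_c)\ge\delta$, for a fixed $\delta>0$.

## 3. Main results and reduction to a scalar problem

Set
$$\Phi=\varepsilon+\frac{\varepsilon\,d^2}{(r+\sqrt{d\varepsilon})(d+H)} .$$

**Theorem 3.1.** *There are constants $c,C,\varepsilon_0>0$, depending only on $d\kappa_{max}$, $d^2\rho_{max}$ and $\delta$, such that the following holds under (H2) for all $0<\varepsilon\le\varepsilon_0d$ and all $H\ge0$.*

*(i) There are two paths in $\mathcal P_\varepsilon$ such that every controller with preview $H$ has error at least $c\Phi$ on one of them. Each of the two can be followed within $\varepsilon$ by a regular motion.*

*(ii) For every controller with preview $H$, there is a path in $\mathcal P_\varepsilon$ on which $\limsup_{s\to\infty}|P-\Gamma|\ge c\Phi$.*

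*(iii) There is a controller with preview $H$ that produces, on every path in $\mathcal P_\varepsilon$, a regular motion with error at most $C\Phi$.*

For controllers that keep the convergence property sought in [1], we can also identify the leading constant.

**Theorem 3.2.** *Assume (H2), with $r=0$ and $H=0$.*

*(i) A single controller, which may turn on the spot, has error at most $\varepsilon+\sqrt{2d\varepsilon+\varepsilon^2}$ on $\mathcal P_\varepsilon$ for every $0\le\varepsilon<d/4$. In particular, it is exact when $d\sup|\kappa_r|<1$.*

*(ii) Let $0<\varepsilon\le\varepsilon_0d$. Suppose a controller achieves $|P-\Gamma|\to0$ on every path of $\mathcal P$ with $d\sup|\kappa_r|<1$. Then its error is at least $\sqrt{2d\varepsilon}-C\varepsilon$ on some path of $\mathcal P_\varepsilon$. Here $C$ and $\varepsilon_0$ depend on the same quantities as in Theorem 3.1.*

By scaling, we take $d=1$ from now on. The letters $c,C$ and the symbol $O(\cdot)$ refer to positive constants that depend only on $\kappa_{max},\rho_{max},\delta$. "Small" means smaller than such a constant. Put
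$$w=\frac{\varepsilon}{r+\sqrt\varepsilon},\qquad\text{so that}\qquad \frac\varepsilon2\le w\le\sqrt\varepsilon,\qquad \Phi=\varepsilon+\frac{w}{1+H}.$$

The proof of Theorem 3.1 replaces motions by approximate solutions of (3). We have $\bar a\in[\pi/4,\pi/2]$. Define
$$g(a)=\cos a-r|\sin a| .$$
For $|a|\le\pi$, this equals $\sqrt{1+r^2}\,\sin(\bar a-|a|)$.

An **$\eta$-plan** for $\Gamma$ on an interval $I$ with left endpoint $0$ is a Lipschitz function $a$ with $a(0)=0$ such that

**(P1)** $\quad|a'-\kappa_r+\sin a|\le\eta$ almost everywhere on $I$;

**(P2)** $\quad\int_Jg(a)\,ds\ge-\eta$ for every interval $J\subset I$ of length at most $1$.

For $\eta\le1$, a plan is $\Lambda$-Lipschitz with $\Lambda=\kappa_{max}+2$. The next three lemmas are proved in Section 8. In each of them, $\eta$ and $E$ are small and positive.

**Lemma 3.3.** *Every $\eta$-plan satisfies $|a|\le\bar a+C\sqrt\eta\le3\pi/4$.*

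**Lemma 3.4.** *Two $\eta$-plans for the same path on the same interval satisfy*
$$|a_1-a_2|\le \frac{C\eta}{r+\sqrt\eta}.$$

**Lemma 3.5.** *(a) A motion with error at most $E$ yields a $CE$-plan on $[0,\infty)$. The plan on $[0,s]$ depends only on the path and the motion on $[0,s]$.*

*(b) Suppose that $\Gamma$ is straight on $[s_0-1/E,s_0]$ and that a motion satisfies $|P-\Gamma|\le E$ on $[s_0-1/E,s_0+S']$. Then the path with curvature $\kappa_r(s_0+\cdot)$ has a $CE$-plan on $[0,S']$. The plan on $[0,s]$ depends only on the path and the motion up to $s_0+s$.*

## 4. Control design and Lyapunov function

We first convert a plan into a motion by feedback. We then build a $C\Phi$-plan from the available preview.

### A. Tracking a plan

**Proposition 4.1.** *Let $a$ be an $\eta$-plan on $[0,\infty)$ for $\Gamma\in\mathcal P$, with $\eta>0$ small. There is a regular motion with error at most $C\eta$. For given $\eta$ and $r$, its restriction to $[0,s]$ depends only on $a$ and $\Gamma$ on $[0,s]$.*

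*Proof.* We keep the car pointed at the virtual vehicle. Consider the system with input $v$
$$\alpha'=\kappa_r-\frac{\sin\alpha}{1+e},\qquad e'=\cos\alpha-v,\qquad \alpha(0)=e(0)=0, \tag{4}$$
and set $\psi=\psi_r-\alpha$ and $R=\Gamma-(1+e)T(\psi)$. Differentiation gives
$$R'=vT(\psi),\qquad \psi'=\frac{\sin\alpha}{1+e},\qquad |P-\Gamma|=|e| .$$
We must keep $e$ small while respecting $v\ge r|\psi'|$.

*Step 1: a nonnegative margin.* The margin $g(a)$ may be negative at some points, so we filter it:
$$z'=g(a)+\eta-\nu,\qquad \nu=z_+/\eta,\qquad z(0)=\eta .$$
We claim that
$$-\eta\le z\le2\eta,\qquad 0\le\nu\le2,\qquad \nu\ge\tfrac14\ \text{ wherever } |a|\le\tfrac14. \tag{5}$$
The upper bounds follow from $g+\eta\le2$. If $z(s_1)=0$ and $z\le0$ on $[s_1,s_2]$, then (P2) gives $z(s_2)=\int_{s_1}^{s_2}(g(a)+\eta)\,ds\ge-\eta$.

Now let $|a(s)|\le1/4$. On $[s-1/(4\Lambda),s]\cap[0,\infty)$ we have $|a|\le1/2$, hence $g(a)\ge1/3$. On this interval, $z'\ge1/12$ whenever $z\le\eta/4$. Since $z\ge-\eta$ and $z(0)=\eta$, we get $z(s)\ge\eta/4$ for small $\eta$. This proves (5).

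*Step 2: the feedback.* Fix a smooth, odd, nondecreasing function $h$ with $h(a)=1$ for $a\ge1/4$, and write $h_1=dh/da$. Define
$$m=rh(a),\qquad y_1=\alpha-a,\qquad y_2=e-z-my_1,\qquad Y=(y_1,y_2).$$
The control law is
$$v=r|\sin a|+m\Big(\frac{\sin\alpha}{1+e}-\sin a\Big)-rh_1(a)(\kappa_r-\sin a)\,y_1+(\nu+y_2)_++\eta. \tag{6}$$
The closed-loop vector field is continuous in $s$ and locally Lipschitz in $(\alpha,e)$. We work in the region $|Y|\le1/4$, where $|e|\le1/2$.

Put $p=a'-\kappa_r+\sin a$, so that $|p|\le\eta$, and put $\sigma=\max(y_2,-\nu)$. Substituting (6) into (4) gives
$$y_1'=\sin a-\frac{\sin\alpha}{1+e}-p,\qquad y_2'=\cos\alpha-\cos a-\sigma-2\eta+mp-rh_1(a)\,p\,y_1 .$$
Let $G=\cos a-m\sin a$. By Lemma 3.3, $-C\sqrt\eta\le g(a)\le G\le1$. We expand the equations using $e=y_2+my_1+z$ and $\sqrt\eta\,|Y|\le\eta+|Y|^2$, and obtain
$$\begin{aligned}y_1'&=y_2\sin a-G_+y_1+O(\eta+|Y|^2),\\ y_2'&=-y_1\sin a-\sigma+O(\eta+|Y|^2).\end{aligned} \tag{7}$$

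*Step 3: the Lyapunov function.* System (7) is a perturbed rotation with dissipation $Q=G_+y_1^2+y_2\sigma$. Since $y_2\sigma\ge\sigma^2\ge(y_2)_+^2$, we have
$$|G_+y_1|\le\sqrt Q,\qquad |\sigma|\le\sqrt Q,\qquad (y_2)_+\le\sqrt Q. \tag{8}$$
At the steering limit, $Q$ may vanish on a whole half-plane. We therefore add a cross term and take
$$V=\tfrac12|Y|^2+\mu\,h(a)\,\Psi(Y),\qquad \Psi(Y)=y_1\,(y_2+2|Y|),$$
where $\mu>0$ is a small constant. The function $\Psi$ is $C^1$, with $|\Psi|\le3|Y|^2$ and $|\nabla\Psi|\le5|Y|$. Hence $|Y|^2/4\le V\le|Y|^2$. Moreover,
$$\nabla\Psi\cdot(y_2,-y_1)=-|Y|^2+2y_2(y_2+|Y|)\le-|Y|^2+4(y_2)_+|Y|. \tag{9}$$

Where $|a|\le1/4$, we have $G\ge1/3$, and (5) gives $\sigma=y_2$. Therefore
$$V'\le-\tfrac13|Y|^2+C\mu|Y|^2+C|Y|(\eta+|Y|^2).$$
Where $|a|\ge1/4$, we have $h_1(a)=0$ and $h(a)\sin a=|\sin a|\ge1/5$. By (8) and (9),
$$V'\le-Q-\tfrac\mu5|Y|^2+C\mu\sqrt Q\,|Y|+C|Y|(\eta+|Y|^2).$$
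Since $C\mu\sqrt Q\,|Y|\le Q+C^2\mu^2|Y|^2$, we can fix $\mu$ so that in both cases
$$V'\le-c|Y|^2+C|Y|(\eta+|Y|^2).$$
Thus, for a large constant $M$, we have $V'<0$ whenever $M\eta\le|Y|\le1/M$. As $|Y(0)|=\eta$, for small $\eta$ the solution exists for all $s$ and satisfies $|Y|\le2M\eta$. Consequently $|e|\le C\eta$.

*Step 4: admissibility.* Where $|a|\ge1/4$, the derivative $\psi'$ has the sign of $a$, and (6) reads $v=r|\psi'|+(\nu+y_2)_++\eta$. Where $|a|\le1/4$, (5) gives $v\ge r|\psi'|+1/4-C\eta$. In both cases
$$r|\psi'|+\eta\le v\le C .$$
The functions $a,\kappa_r,\alpha,e,z,\nu$ are bounded and Lipschitz, so $v$ and $\psi'/v$ are too. Finally $\psi'(0)=0$. The motion is therefore regular, and its construction is causal. ∎

### B. Building the plan: proof of Theorem 3.1(iii)

By Lemma 3.5(a), every $\Gamma\in\mathcal P_\varepsilon$ has an $\eta$-plan $a^*$ on $[0,\infty)$, with $\eta=C\varepsilon$. In particular, $\eta$-plans exist on every initial interval.

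We shall choose a step $\tau\ge1$ and functions $a_0,a_1,\dots$. We then set $a=a_0$ on $[0,\tau]$ and, for $n\ge1$,
$$a=(1-\vartheta)a_{n-1}+\vartheta a_n,\qquad \vartheta=\frac s\tau-n,\qquad s\in[n\tau,(n+1)\tau]. \tag{10}$$
Write $\Delta=a_n-a_{n-1}$. If $a_{n-1}$ and $a_n$ satisfy (P1) on this interval, Taylor's formula gives
$$|a'-\kappa_r+\sin a|\le\eta+\frac{|\Delta|}{\tau}+\Delta^2. \tag{11}$$

*Case $H\ge2$.* Take $\tau=H/2$. Let $a_n$ be an $\eta$-plan on $[0,(n+2)\tau]$, selected by any fixed rule from the restriction of $\Gamma$ to that interval. This restriction is known at $s=n\tau$. Lemma 3.4 gives $|\Delta|\le Cw$, and hence $\Delta^2\le C\varepsilon$. The right-hand side of (11) is then at most $C\Phi$.

Since $g$ is the minimum of the two smooth functions $\cos a\pm r\sin a$,
$$g(a)\ge(1-\vartheta)g(a_{n-1})+\vartheta g(a_n)-\Delta^2 .$$
Let $J\subset[n\tau,(n+1)\tau]$ have length at most $1$. The sets $J\cap\{\vartheta>t\}$ are intervals, so
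$$\int_J\vartheta\,g(a_n)\,ds=\int_0^1\int_{J\cap\{\vartheta>t\}}g(a_n)\,ds\,dt\ge-\eta .$$
The same bound holds for $(1-\vartheta)g(a_{n-1})$. Any interval of length at most $1$ splits into at most two pieces, each lying in one step. Hence $a$ is a $C\Phi$-plan.

*Case $H<2$.* We use no preview. Take $\tau=1$. Select an $\eta$-plan $a_n$ on $[0,n]$ from $\Gamma|_{[0,n]}$, and continue it for $s\ge n$ by $a_n'=\kappa_r-\sin a_n$. Lemma 3.4 and Gronwall's inequality give $|a_n-a^*|\le Cw$ on $[n,n+2]$. Thus $|\Delta|\le Cw$ and $|a-a^*|\le Cw$. By (11), and by (P2) for $a^*$, the function $a$ is a $Cw$-plan. In this case $w\le3\Phi$.

In both cases, $a|_{[0,s]}$ depends only on $\Gamma|_{[0,s+H]}$, and $\Phi\le2\sqrt\varepsilon$ is small. Proposition 4.1 completes the proof. ∎

## 5. The lower bound

### A. Two paths

Choose a smooth nondecreasing function $\chi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[L,\infty)$, such that
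$$\pi\chi'\le\delta,\qquad \pi(\chi'+|\chi''|)\le\rho_{max}. \tag{12}$$
This is possible with $L$ depending only on $\delta$ and $\rho_{max}$. Set
$$S=L+H+\frac1{r+\sqrt\varepsilon},\qquad a^0(s)=\bar a\chi(s),\qquad a_B(s)=a^0(s)-2\bar a\chi(s-S).$$
For a constant $c_1\in(0,1]$ fixed below, define $\Gamma_A$ and $\Gamma_B$ by their curvatures
$$\kappa_A=(a^0)'+\sin a^0+c_1w\,\chi'(s-S),\qquad \kappa_B=a_B'+\sin a_B .$$
By (12) and (H2), both paths belong to $\mathcal P$. They coincide on $[0,S]$, and on $[L,S]$ they run along a circle of curvature $\kappa_c$. After $S$, the path $\Gamma_A$ turns left by the small extra angle $c_1w$, while $\Gamma_B$ passes to a circle of curvature $-\kappa_c$.

The function $a_B$ is a $0$-plan for $\Gamma_B$. For $\Gamma_A$, let $\zeta$ be $0$ on $[0,L]$, affine on $[L,S]$ and $1$ on $[S,\infty)$, and put
$$a_A=a^0-c_1w\,\zeta+c_1w\,\chi(s-S).$$
Then $0\le a_A\le\bar a$, so $g(a_A)\ge0$. Since $\cos\bar a\le r$,
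$$|a_A'-\kappa_A+\sin a_A|\le\frac{c_1w}{S-L}+c_1w(r+c_1w)\le2c_1\varepsilon .$$
Fix $c_1$ so small that Proposition 4.1 turns every $2c_1\varepsilon$-plan into a regular motion with error at most $\varepsilon$. Both paths then lie in $\mathcal P_\varepsilon$.

### B. The two paths need different headings

**Lemma 5.1.** *Let $\eta>0$ be small. Let $b_A,b_B$ be $\eta$-plans for $\Gamma_A,\Gamma_B$ on $[0,S+L+1]$ that agree on $[0,S-H]$. Then $\eta\ge c\Phi$.*

*Proof.* For $i\in\{A,B\}$, condition (P2) gives a point $s_i\in[S+L,S+L+1]$ with $g(b_i(s_i))\ge-\eta$. By Lemma 3.3, this implies $|b_i(s_i)|\le\bar a+2\eta$.

Put $x_A=b_A-a^0$ and $x_B=b_B-a_B$. Then $x_A(s_A)\le2\eta$ and $x_B(s_B)\ge-2\eta$. By (P1),
$$x_i'=-k_ix_i+F_i+p_i,\qquad |k_i|\le1,\quad |p_i|\le\eta,$$
where $F_A=c_1w\chi'(s-S)$ and $F_B=0$. With $K_i(s)=\int_S^sk_i$, we have
$$x_i(S)=e^{K_i(s_i)}x_i(s_i)-\int_S^{s_i}e^{K_i}(F_i+p_i)\,ds,\qquad |K_i|\le L+1 .$$
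Hence $x_A(S)\le-cw+C\eta$ and $x_B(S)\ge-C\eta$. In terms of $n_i=(\bar a-b_i)_+$, this gives
$$n_A(S)\ge cw-C\eta,\qquad n_B(S)\le C\eta. \tag{13}$$

On $[0,S]$, the function $a^0$ is a $0$-plan for both paths. Lemma 3.4 gives $n_i\le C\eta/(r+\sqrt\eta)\le1$ on $[L,S]$. Together with (13), this yields
$$w\le \frac{C\eta}{r+\sqrt\eta}.$$
If $\eta\le\varepsilon$, the right-hand side is at most $Cw\sqrt{\eta/\varepsilon}$. In all cases, therefore,
$$\eta\ge c\varepsilon. \tag{14}$$

On $[S-H,S]\subset[L,S]$, condition (P1) gives, almost everywhere,
$$|n_i'+f(n_i)|\le\eta,\qquad f(n)=\sin\bar a-\sin(\bar a-n).$$
This includes the set where $n_i=0$, on which $n_i'=0$ almost everywhere. The function $f$ is increasing on $[0,1]$, so $(n_A-n_B)'\le2\eta$ wherever $n_A>n_B$. Since $n_A=n_B$ at $S-H$, we obtain $n_A(S)-n_B(S)\le2\eta H$.

With (13), this gives $\eta\ge cw/(1+H)$. Combining this with (14) proves the lemma. ∎

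### C. Final step

*Proof of Theorem 3.1(i).* Suppose a controller has error at most $E=c_2\Phi$ on both paths, where $c_2$ is a small constant. Its two motions agree on $[0,S-H]$. Lemma 3.5(a) gives two $CE$-plans that agree there. Lemma 5.1 then gives $Cc_2\ge c$, which is false for $c_2$ small enough. ∎

*Proof of Theorem 3.1(ii).* Again put $E=c_2\Phi$. A *block* of type $i\in\{A,B\}$ consists of three consecutive pieces:

1. a straight segment of length $H+1/E$;
2. a copy of $\Gamma_i|_{[0,S+L+1]}$;
3. an arc of length $L$ with curvature $a'+\sin a$, where $a=\bar a(1-\chi)$ for type $A$ and $a=-\bar a(1-\chi)$ for type $B$.

Use the plans $0$, $a_i$ and $a$ on these pieces. Curvatures and plans match at all junctions, and the plans take values in $[-\bar a,\bar a]$. Every infinite sequence of blocks is therefore a path of $\mathcal P$ with a $2c_1\varepsilon$-plan, and so belongs to $\mathcal P_\varepsilon$. Each block begins with a straight segment longer than $H$, so the controller's motion on a block does not depend on later blocks.

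Suppose finitely many blocks have been chosen. If $|P-\Gamma|\le E$ held throughout the next block for both types, Lemma 3.5(b) would give two $CE$-plans contradicting Lemma 5.1, for $c_2$ small. We may thus choose the next block so that $|P-\Gamma|$ exceeds $E$ somewhere on it. Repeating this choice gives the required path. ∎

## 6. The sharp constant without preview

In this section $r=0$ and $H=0$.

### A. Proof of Theorem 3.2(i)

We use Moreau's theorem [11]. Let a nonempty closed convex set $\mathcal C(s)$ be Lipschitz in $s$ for the Hausdorff distance. Then each initial point in $\mathcal C(0)$ determines a unique Lipschitz curve $R(s)\in\mathcal C(s)$ for which $-R'$ lies almost everywhere in the normal cone to $\mathcal C(s)$ at $R(s)$.

Take for $\mathcal C(s)$ the unit disc centered at $\Gamma(s)$, with $R(0)=\Gamma(0)-T(0)$. Then
$$|\Gamma-R|\le1,\qquad R'=v\,(\Gamma-R),\qquad v\ge0,\qquad v=0\ \text{ where } |\Gamma-R|<1 .$$
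The virtual vehicle thus tows the car with a rope of unit length. By uniqueness, this law uses no preview.

Let $(R^*,\psi^*)$ be a motion with speed $v^*$ and error at most $\varepsilon$, and put $D=|R-R^*|$. We have
$$|R^*+T(\psi^*)-R|\le1+\varepsilon,\qquad |\Gamma-R^*|\le1+\varepsilon .$$
Square both inequalities, using $|\Gamma-R|=1$ in the second one where $v>0$. This gives
$$2\langle R^*-R,T(\psi^*)\rangle\le2\varepsilon+\varepsilon^2-D^2,\qquad 2v\langle R-R^*,\Gamma-R\rangle\le v(2\varepsilon+\varepsilon^2-D^2).$$
Hence $(D^2)'\le(v+v^*)(2\varepsilon+\varepsilon^2-D^2)$. Since $D(0)=0$, we get $D^2\le2\varepsilon+\varepsilon^2$, and so
$$0\le1-|\Gamma-R|\le\varepsilon+\sqrt{2\varepsilon+\varepsilon^2}.$$
For $\varepsilon<1/4$, the right-hand side is less than $1$. We may then define $\psi$ as the continuous argument of $\Gamma-R$. This gives a motion with $|P-\Gamma|=1-|\Gamma-R|$. ∎

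### B. Proof of Theorem 3.2(ii)

*Step 1: behavior on a circle.* Let $\Gamma_0$ run counterclockwise around a circle of radius $\varrho=\sqrt{1+\varepsilon^2}$ and center $\Omega_0$. Its curvature is less than $1$, so the controller achieves $|P-\Gamma_0|\to0$. From (2),
$$\big(|R-\Omega_0|^2\big)'=v\,\big(|P-\Omega_0|^2-1-|R-\Omega_0|^2\big).$$
We have $\int_0^\infty v\,ds=\infty$. Otherwise $R$ would converge to a point at distance $1$ from every point of the circle, which is impossible since $\varrho>1$. As $|P-\Omega_0|^2-1\to\varepsilon^2$, it follows that $|R-\Omega_0|\to\varepsilon$. Choose $S\ge1$ with $|R(S)-\Omega_0|\le2\varepsilon$.

*Step 2: the test path.* Put $\gamma=\sqrt{2\varepsilon}$. Let $\beta\ge0$ be the triangular function with slopes $\pm\rho_{max}$, integral $\gamma$ and support $[S,S+\tau]$, so that $\tau^2=4\gamma/\rho_{max}$. Let $\Gamma$ have curvature $1/\varrho+\beta$. For small $\varepsilon$, it belongs to $\mathcal P$.

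To see that $\Gamma\in\mathcal P_\varepsilon$, use (4) with $e=-\varepsilon\min(s,1)$, so that $v\ge\cos\alpha$. We have $\alpha\ge0$ because $\kappa_r>0$. On $[0,1]$,
$$\alpha\le1\le\alpha^*:=\arcsin(1-\varepsilon).$$
For $s\ge1$, we have $\alpha'\le\beta$ whenever $\alpha^*\le\alpha\le\pi-\alpha^*$. Since $\cos\gamma\ge1-\varepsilon$, it follows that $\alpha\le\alpha^*+\gamma\le\pi/2$. Thus $v\ge0$, and we have a motion with error $\varepsilon$.

*Step 3: the controller's error.* The controller's motions for $\Gamma$ and $\Gamma_0$ agree up to $S$. We may assume that its error on $\Gamma$ is at most $\gamma$.

Choose positively oriented coordinates with $\Omega_0=(0,0)$ and $\Gamma(S)=(\varrho,0)$. For $s\ge S$, put
$$\theta=\psi_r(s)-\psi_r(S),\qquad \Omega=\Gamma-\varrho T(\theta).$$
Then $\Gamma'=(-\sin\theta,\cos\theta)$ and $\Omega'=-\varrho\beta\Gamma'$, so $|\Omega|\le\varrho\gamma$. Let $S_1\in[S+\tau,S+2]$ be the point where $\theta=\pi/2$. The second coordinate of $\Omega(S_1)$ is
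$$-\varrho\int\beta\cos\theta\,ds\le-\gamma+C\gamma\tau^2\le-\gamma+C\varepsilon. \tag{15}$$

Let $\ell(s)=\int_S^sv$ and $\lambda=|\Gamma-R|$. Then $|R|\le2\varepsilon+\ell$ and $|\lambda-1|\le\gamma$. Since $\Gamma'\perp T(\theta)$ and $\langle\Gamma-R,T(\psi)\rangle\ge1-\gamma\ge1/2$,
$$\tfrac12(\lambda^2)'=\langle\Omega-R,\Gamma'\rangle-v\langle\Gamma-R,T(\psi)\rangle\le C\gamma+\ell-\tfrac12v .$$
Integrating and applying Gronwall's inequality gives $\ell(S_1)\le C\gamma$.

On $[S,S_1]$ we therefore have $T(\psi)=P-R=\varrho T(\theta)+O(\gamma)$, whose second coordinate is at least $-C\gamma$. The second coordinate of $R(S_1)$ is then at least $-2\varepsilon-C\gamma^2\ge-C\varepsilon$.

By (15), the vector $\Gamma(S_1)-R(S_1)$ has first coordinate $O(\gamma)$ and second coordinate in $[1/2,\,1-\gamma+C\varepsilon]$. Hence $\lambda(S_1)\le1-\gamma+C\varepsilon$, and
$$|P(S_1)-\Gamma(S_1)|\ge1-\lambda(S_1)\ge\sqrt{2\varepsilon}-C\varepsilon .\qquad∎$$

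## 7. Conclusion

Up to the critical curvature, a target point can follow a path without preview. Above it, for $r\le d$, the best guarantee on paths that can be followed within a small $\varepsilon$ is of order $\Phi$. For the vehicle of [1], hypothesis (H1) can thus be removed at the cost of a square-root loss, and no fixed preview avoids that loss.

The results have three limitations. The upper bound assumes zero initial error, and its control bounds depend on $\varepsilon$, unlike the small saturation levels of [1]. Preview is measured along the path, and the paths of the lower bound may wind many times around a circle. The constants in Theorem 3.1 have not been optimized; the leading constant is determined only in the setting of Theorem 3.2.

## 8. Proof of technical lemmas

### A. Proof of Lemma 3.3

Suppose $|a|$ reaches $\bar a+t$ for the first time at $s$, where $0<t\le1$. Since $a(0)=0$ and $a$ is $\Lambda$-Lipschitz, the interval $J=[s-t/\Lambda,s]$ lies in $I$. On $J$ we have $\bar a\le|a|\le\bar a+t$, so $g(a)\le0$. On the second half of $J$ we have $g(a)\le-\sin(t/2)$. By (P2),
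$$\eta\ge\frac{t}{2\Lambda}\sin\frac t2\ge\frac{t^2}{5\Lambda}.$$
For small $\eta$, the level $t=1$ is never reached, and $|a|\le\bar a+\sqrt{5\Lambda\eta}$. ∎

### B. Proof of Lemma 3.4

Put $\Delta=a_1-a_2$, $m=(a_1+a_2)/2$ and $q=r+\sqrt\eta$. By (P1), almost everywhere on $\{\Delta\ne0\}$,
$$|\Delta|'\le-2\cos m\,\sin(|\Delta|/2)+2\eta .$$
We have $|m|+|\Delta|/2=\max(|a_1|,|a_2|)$ and $\pi/2-\bar a=\arctan r\ge r/2$. Lemma 3.3 therefore gives
$$\frac\pi2-|m|\ge\frac{q+|\Delta|}{2}-C\sqrt\eta .$$
Suppose $|\Delta|\ge M\eta/q$. Then $q+|\Delta|\ge2\sqrt{M\eta}$. For a large constant $M$, it follows that $\pi/2-|m|\ge q/4$, and so $\cos m\ge cq$. Also $\sin(|\Delta|/2)\ge c|\Delta|$, because $|\Delta|\le3\pi/2$. Thus $|\Delta|'\le-cM\eta+2\eta<0$ for $M$ large. Since $\Delta(0)=0$, we conclude that $|\Delta|\le M\eta/q$. ∎

### C. Proof of Lemma 3.5

On the interval where $|P-\Gamma|\le E$, write $\Gamma-R=\lambda T(\phi)$ with $|\lambda-1|\le E$ and $|\phi-\psi|\le2E$. Put $\alpha=\psi_r-\phi$. Differentiation gives
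$$\lambda'=\cos\alpha-v\cos(\psi-\phi),\qquad \lambda\phi'=\sin\alpha-v\sin(\psi-\phi).$$
Let $J$ be a subinterval of length at most $1$. The first equation gives $\int_Jv\le C$, and then
$$\int_Jv=\int_J\cos\alpha+O(E).$$
The second shows that $q=\phi'-\sin\alpha$ satisfies $\int_J|q|\le CE$. In particular,
$$\int_J\psi'=\int_J\phi'+O(E)=\int_J\sin\alpha+O(E).$$

Let $z$ solve $z'=-z+q$, with $z=0$ at the left endpoint of the interval. Summing over unit intervals in the convolution formula gives $|z|\le CE$. The function $a=\alpha+z$ satisfies $a'=\kappa_r-\sin\alpha-z$. Using $v\ge r|\psi'|$, we obtain
$$|a'-\kappa_r+\sin a|\le CE,\qquad \int_J\cos a-r\Big|\int_J\sin a\Big|\ge-CE. \tag{16}$$

*The initial value.* In case (a), we have $a(0)=0$. In case (b), (16) gives a point of the first unit interval where $\cos a\ge-CE$. After subtracting a multiple of $2\pi$, we have $|a|\le2$ at that point. On the straight segment, $|a|'\le-\frac25|a|+CE$ as long as $|a|\le2$. Hence $|a(s_0)|\le CE$. Replacing $a$ by $a(s_0+\cdot)-a(s_0)$ gives $a(0)=0$ and preserves (16), with a larger constant, for the shifted path. All these operations have the required causality.

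*Condition (P2).* By (16), $a$ is a $CE$-plan for the turning radius $0$. Lemma 3.3 then gives $|a|\le3\pi/4$. Divide $J$ into at most $\lceil4\Lambda/\pi\rceil$ intervals, on each of which $a$ varies by at most $\pi/4$. If $a$ vanishes somewhere on such an interval, then $|a|\le\pi/4\le\bar a$ there, so $g(a)\ge0$. Otherwise $\sin a$ has constant sign there, and (16) bounds the integral of $g(a)$ from below by $-CE$. Summing gives (P2). ∎
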